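\documentclass[10pt]{article}
\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\title{Too Much at Stake: Which Collateral Requirements Keep a Reputable Agent Honest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protocols that ask an agent to post a stake usually look for the smallest stake that deters misconduct. This presumes that every larger stake deters as well. We ask what the set of deterring stakes can look like in the reputation model of Gatta, Naviglio and Tarantelli, with identity reset, a linear opportunity cost of collateral, and a maturity that evolves independently of the score.

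The answer is governed by one explicit single-peaked function $\Psi$ of the stake, which involves neither the demand function nor the reset state. If the elasticity of the effort cost is at least $p>1$, an increase of the stake that does not increase $\Psi$ preserves deterrence, at all update rates. For power costs and a maturity signal that is steep at zero, we prove a converse. When deviation ends the agent's business and carries no fixed cost, we characterize exactly the sets of deterring stakes that admissible demand functions produce. If the agent is sufficiently patient, the part of this set below the peak of $\Psi$ can be any closed set, including a Cantor set. With re-entry at a small positive maturity and a suitable fee, every finite pattern of success and failure below the peak still occurs.

In an explicit economy with bilinear demand, quadratic cost and exclusion after misconduct, the agent is honest without any stake, while every stake between $2\%$ and $95\%$ of volume fails to deter. Honest service keeps a positive margin over the cost of collateral throughout.
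\end{abstract}

\section{Introduction}

An agent that handles other people's money is held back by two things it could lose: its collateral and its future business. \citet{gnt}, henceforth GNT, put both in one dynamic model. The agent's score and the maturity of its record determine the volume it is trusted with. In each period it either serves its clients, at a quality of its choice, or takes the volume and loses both its stake and its record.

GNT recommend the smallest stake that prevents deviation. They show that, when reputation does not update at all, a larger stake never enlarges the set of states in which the agent deviates. They suggest that this could fail under \emph{over-staking}, where the cost of collateral absorbs the entire fee.

We study an object that comes before the choice of a smallest stake. Say that a stake \emph{deters} if honest service is optimal in every state.

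\begin{quote}
\emph{Which sets of stakes can be the set of deterring stakes? In particular, if a protocol knows that its current stake deters, but does not know the demand function, which increases can it make safely?}
\end{quote}

A higher stake lowers the loot in proportion to \emph{current} volume. It lowers the value of honesty in proportion to all \emph{future} volume. When reputation has to be maintained by effort, future volume can be large even though the profit on it is small, and the second effect can then dominate. This requires no over-staking. It is absent when reputation does not update, because the agent then supplies no effort.

We assume a linear opportunity cost and a maturity that does not depend on the score, as GNT do in their analysis of effort. Let $\kappa$ be the stake per unit of volume, $\theta-\kappa$ the net loot and $f-a\kappa$ the net fee. Let $\beta$ be the discount factor, $\lambda$ the update rate of the score, and $p>1$ a lower bound on the elasticity of the cost of feedback. Define
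\begin{equation}\label{eq:psi}
\Psi(\kappa):=\frac{\theta-\kappa-z\,(f-a\kappa)}{(f-a\kappa)^{p/(p-1)}},
\qquad z:=\frac{1}{1-\beta(1-\lambda)} .
\end{equation}
Our first result is that, under identity reset, an increase from $\kappa$ to $\kappa'$ preserves deterrence whenever $\Psi(\kappa')\le\Psi(\kappa)$. In particular, all increases are safe if
\begin{equation}\label{eq:threshold}
a\,(p\,\theta/f-z)\le p-1 .
\end{equation}

Our main result is a converse, for power costs and a maturity signal that is steep at zero, such as those in GNT's numerical analysis. Suppose that deviation leads to exclusion and has no fixed cost. Then the rule above, closedness and two elementary bounds are the \emph{only} restrictions on the deterring set. Any set that satisfies them is obtained by choosing the demand function alone, within GNT's assumptions. With re-entry, the same sets are obtained approximately. As a consequence, if $\theta(1-\beta)<f$ and \eqref{eq:threshold} fails, deterrence can be lost and regained arbitrarily many times as the stake rises.

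Section~\ref{sec:model} sets out the model. Section~\ref{sec:safe} gives the rule for safe increases, and Section~\ref{sec:shape} the characterization. Section~\ref{sec:example} solves an explicit economy. Section~\ref{sec:same} adapts the rule to an agent that keeps its identity, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:symbols} lists the notation and Appendix~\ref{app:proofs} gives the proofs.

\subsection{Related Literature}

The role of future rents in sustaining honesty goes back to \citet{klein} and \citet{shapiro}. \citet{friedman} show that, when identities are cheap, newcomers must bear a cost of entry. A version of this requirement appears in Proposition~\ref{prop:criterion}.

The idea that collateral can undermine the rents it is meant to supplement is not ours. In banking, \citet{hms} show that capital requirements put equity at risk but also reduce franchise value. \citet{repullo} shows that the second effect can disappear when deposit rates adjust. \citet{bgm} find that formal incentives can crowd out relational ones. Our contribution is to determine how far this conflict can go when the rent is produced by effort and the amount at risk depends on reputation.

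Among recent studies of staking, the closest are GNT and \citet{qazi}. In the latter, the cost of collateral is the same at every reputation tier and cancels from the incentive constraint, so that constraint is monotone in the stake. \citet{shang} show that partial slashing can weaken deterrence by depleting the future stake. \citet{choly} give a sufficient price of re-entry against identities that never earn a record. To our knowledge, neither the criterion \eqref{eq:psi} nor a characterization of the possible deterring sets has appeared before.

Our converse is in the spirit of the indeterminacy theorem of \citet{boldrin}, although the object and the construction are different. One ingredient is business that grows at the rate of interest. The use of growth to sustain trust is familiar from \citet{watson} and \citet{hellwig}.

\section{Model Environment}\label{sec:model}

\subsection{States, Controls and Payoffs}

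The state is $x=(F,M)\in\mathcal X=[0,1]^2$, where $F$ is the score and $M$ the maturity. An honest agent chooses a quality $q$, pays $c(q)$ and receives feedback $s(q)$. We take $s(\cdot)$ to be an increasing bijection of $[0,1]$ and use the feedback itself as the control, with cost $C:=c\circ s^{-1}$. Writing $\delta:=1-\lambda$, the state moves to
\[
F'=\delta F+\lambda s,\qquad M'=T_M(M):=(1-\rho)M+\rho\,\sigma(M).
\]

The stake ratio $\kappa$, which is GNT's $\kappa^S$, lies in $I:=[0,\theta)$. Set
\[
\varphi:=f-a\kappa,\qquad b:=\theta-\kappa,\qquad L(\kappa):=b/\varphi .
\]
Honest service pays $\varphi\,v(x)-C(s)$, where $v$ is the volume. A deviation pays $b\,v(x)-\kappa^R$, with $\kappa^R\ge0$, and moves the agent to a fixed state $x_R=(F_{\rm reset},M_{\rm reset})$. The value function is the unique bounded solution of
\[
V(x)=\max\Big\{\,b\,v(x)-\kappa^R+\beta V(x_R),\ \ \varphi\,v(x)+\max_{s\in[0,1]}\big[\beta V(F',M')-C(s)\big]\Big\}.
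\]

\begin{assumption}[Dynamics and volume]\label{ass:dyn}
We have $\beta,\lambda,\rho\in(0,1)$, $0<f<\theta\le1$ and $0<a<f/\theta$. The signal $\sigma$ is continuous, non-decreasing and concave, with $\sigma(0)=0$ and $\sigma(1)=1$. The volume $v$ is \emph{admissible}: it is continuous on $\mathcal X$, of class $C^2$ on $(0,1]^2$, not identically zero, and
\[
v(0,M)=v(F,0)=0,\qquad \partial_Fv,\ \partial_Mv,\ \partial^2_{F,M}v\ge0,\qquad \partial^2_{F,F}v,\ \partial^2_{M,M}v\le0 .
\]
\end{assumption}

\begin{assumption}[Cost elasticity]\label{ass:cost}
The cost $C$ is continuous, convex, and positive on $(0,1]$. For some $p>1$, it satisfies $C(us)\le u^pC(s)$ for all $u,s\in[0,1]$. We write $r:=p/(p-1)$.
\end{assumption}

The sign conditions on $v$ are GNT's Assumption~3. Their restriction $a<f$ implies $a<f/\theta$. The latter keeps $\varphi$ positive on $[0,\theta]$, so there is no over-staking, and it makes $L$ strictly decreasing. Note also that $T_M$ is concave and increasing, with $T_M(0)=0$ and $T_M(M)\ge M$.

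\subsection{Deterring Stakes}

A stake \emph{deters} if the second branch of the Bellman equation is at least the first in every state. This is the condition $\mathcal C=\mathcal X$ under which GNT study effort. We denote the set of deterring stakes by $\mathcal K\subset I$. It can be described through the value of permanent honesty,
\[
H_\kappa(x):=\sup_{(s_t)}\sum_{t\ge0}\beta^t\big[\varphi\,v(F_t,M_t)-C(s_t)\big],\qquad (F_0,M_0)=x .
\]

\begin{proposition}[Deterrence]\label{prop:criterion}
Assume \ref{ass:dyn}--\ref{ass:cost}. A stake $\kappa$ deters if and only if
\begin{equation}\label{eq:deter}
b\,v(x)-H_\kappa(x)\ \le\ E_\kappa:=\kappa^R-\beta H_\kappa(x_R)\qquad\text{for all }x\in\mathcal X .
\end{equation}
In that case $E_\kappa\ge0$. The set $\mathcal K$ is closed in $I$.
\end{proposition}

We use the term \emph{exclusion} for the case $M_{\rm reset}=0$, $\kappa^R=0$. A deviating agent then never attracts business again, and $E_\kappa=0$ for all $\kappa$.

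\section{Safe Increases of the Stake}\label{sec:safe}

The constant $z$ in \eqref{eq:psi} is a lower bound on the discounted volume that an agent obtains without effort, per unit of current volume. Thus $d(\kappa):=b-z\varphi$ bounds the part of the loot that the returns to effort and growth must outweigh, and $\Psi=d/\varphi^r$. Differentiating,
\begin{equation}\label{eq:dpsi}
\Psi'(\kappa)=\frac{ra}{\varphi^r}\,\big[L(\kappa)-L_p\big],
\qquad L_p:=\frac1p\,z+\Big(1-\frac1p\Big)\frac1a .
\end{equation}
Define
\[
\kappa_p:=\min\{\kappa\in I: L(\kappa)\le L_p\},\qquad
\kappa^\dagger:=\min\{\kappa\in I: L(\kappa)\le z\}.
\]
The function $\Psi$ is strictly increasing on $[0,\kappa_p]$ and strictly decreasing on $[\kappa_p,\theta]$. It is positive exactly on $[0,\kappa^\dagger)$. We have $\kappa_p\le\kappa^\dagger$, because $L<1/a$, so that $L\le z$ implies $L\le L_p$. Finally, $\kappa_p=0$ if and only if \eqref{eq:threshold} holds.

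\begin{proposition}[Safe increases]\label{prop:safe}
Assume \ref{ass:dyn}--\ref{ass:cost}, with any $x_R$ and any $\kappa^R\ge0$. If $\kappa$ deters, $\kappa'>\kappa$ and $\Psi(\kappa')\le\Psi(\kappa)$, then $\kappa'$ deters.

In particular, every stake above a deterring stake $\kappa\ge\kappa_p$ deters. Under \eqref{eq:threshold}, $\mathcal K$ is either empty or of the form $[\kappa_{\min},\theta)$.
\end{proposition}

The proof is in Appendix~\ref{app:safe}.

\begin{remark}
The exponent $r$ measures how quickly the return to effort can fall. If the net fee is multiplied by $\nu<1$, the agent can scale down its whole plan and keep at least a fraction $\nu^r$ of that return. An increase is safe when $d$ falls at least as quickly. Starting below $\kappa_p$, it is therefore the small increases that are in doubt, while sufficiently large ones are safe.
\end{remark}

\begin{remark}
GNT's baseline has $p=4$, $\theta=0.7$ and $f=0.06$. For $a<f$, the left side of \eqref{eq:threshold} is at most $2.74<3$. With these values, deterrence under identity reset is monotone in the stake for every admissible demand function and all update rates. More generally, it is enough to remunerate collateral until $a\le(1-1/p)f/\theta$.
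\end{remark}

\section{The Shape of the Deterring Set}\label{sec:shape}

For the converse we hold the technology and the updating rules fixed, and let the demand function vary.

\begin{assumption}[Power cost and steep signal]\label{ass:power}
We have $C(s)=\gamma s^p$ for some $\gamma>0$, and $\sigma(M)/M\to\infty$ as $M\to0$.
\end{assumption}

GNT's specification, with quadratic $c$, $s(q)=\sqrt q$ and $\sigma(M)=\sqrt M$, satisfies this assumption. Call a set $S\subset I$ \emph{feasible} if
\begin{itemize}
\item[(a)] $S$ is closed in $I$;
\item[(b)] $S$ contains $[\kappa^\dagger,\theta)$, and $L(\kappa)<1/(1-\beta)$ for every $\kappa\in S$;
\item[(c)] whenever $\kappa\in S$, $\kappa'\in(\kappa,\theta)$ and $\Psi(\kappa')\le\Psi(\kappa)$, we have $\kappa'\in S$.
\end{itemize}

\begin{proposition}[Characterization]\label{prop:main}
Fix $\beta,\lambda,\rho,f,\theta,a,\sigma$ and $C$ satisfying Assumptions \ref{ass:dyn}--\ref{ass:power}.
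\begin{itemize}
\item[(i)] Under exclusion, a set $S\subset I$ equals $\mathcal K$ for some admissible $v$ if and only if $S$ is feasible.
\item[(ii)] Let $S$ be feasible, let $J\subset I\setminus S$ be compact, and fix $F_{\rm reset}$. There is an admissible $v\in C^\infty(\mathcal X)$ such that, for every sufficiently small $M_{\rm reset}>0$ and a suitable $\kappa^R\geq0$, we have $S\subset\mathcal K$ and $J\cap\mathcal K=\emptyset$.
\end{itemize}
\end{proposition}

\begin{corollary}[Sharpness]\label{cor:sharp}
Assume \ref{ass:dyn}--\ref{ass:power}.
\begin{itemize}
\item[(i)] Let $\kappa<\kappa'$ and $L(\kappa)<1/(1-\beta)$. Deterrence at $\kappa$ implies deterrence at $\kappa'$, for all admissible $v$, all $x_R$ and all $\kappa^R$, if and only if $\Psi(\kappa')\le\Psi(\kappa)$. This remains true if we require $M_{\rm reset}>0$.
\item[(ii)] Suppose that $\theta(1-\beta)<f$ and that \eqref{eq:threshold} fails, so that $\kappa_p>0$. Under exclusion, every relatively closed subset of $[0,\kappa_p)$ equals $\mathcal K\cap[0,\kappa_p)$ for some admissible $v$. With $M_{\rm reset}>0$, every division of finitely many stakes in $[0,\kappa_p)$ into deterring and non-deterring ones occurs in some economy.
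\item[(iii)] If $z<\theta/f<1/(1-\beta)$, then for every $a\in(0,f/\theta)$ the hypotheses of (ii) hold for all $p$ sufficiently close to $1$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{app:shape}.

\begin{remark}
In case (ii), observing that some stakes below $\kappa_p$ deter gives no guarantee about any other stake in that range. The smallest deterring stake can be an isolated point of $\mathcal K$. By (iii), this can happen however cheap collateral is, provided that quality has a nearly constant marginal cost.
\end{remark}

\begin{remark}
As $\lambda\to0$, we have $z\to1/(1-\beta)$ and the two bounds in (b) meet. The range in which the set can be irregular therefore closes, in agreement with GNT's zero-update result.
\end{remark}

\begin{remark}
The construction starts from a volume function with three parts. The first is current business that effort can hardly increase. The second is a long sequence of small investment opportunities, growing at rate $1/\beta$. The third is a large, distant flow that costs almost nothing to serve. At one state of unit volume, they are worth approximately $z\varphi$, $B\varphi^r$ and $\alpha\varphi$. We choose $\alpha$ and $B$ so that this convex curve falls below the loot $b$ near one prescribed stake outside $S$, and nowhere on $S$. The main work is to keep every other state safe for all stakes in $S$.

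Such functions can then be added, because a single score serves all of them at once. Placing them at very different scales keeps their failures separate. The resulting demand functions saturate at low scores and maturities, and the tempting state need not lie on a newcomer's path. The next section shows that the basic reversal needs neither saturation nor an unusual state.
\end{remark}

\section{An Explicit Economy}\label{sec:example}

Take $v(F,M)=FM$, $c(q)=q^2/20$, $s(q)=q$ and $\sigma(M)=\sqrt M$. Let
\[
\beta=0.95,\qquad \lambda=9/19,\qquad \rho\in[0.1,1),\qquad \theta=1,\qquad f=0.1,\qquad a=0.09 .
\]
Then $a<f$, $z=2$ and $p=r=2$.

\begin{proposition}[Honest without a stake]\label{prop:example}
In this economy, under exclusion,
\[
\mathcal K=\{\kappa\in I:\Psi(\kappa)\le81\}=[0,\kappa_-]\cup[\kappa_+,1),
\]
where $\kappa_-\approx0.016$ and $\kappa_+\approx0.956$ are the roots of $0.6561\,\kappa^2-0.638\,\kappa+0.01$.
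\end{proposition}

The proof is in Appendix~\ref{app:example}.

\begin{remark}
Without a stake, an agent with $M>0$ strictly prefers honest service and converges to the state $(0.9,1)$. Suppose the protocol then introduces $\kappa=0.5$. At that state, the loot falls from $0.90$ to $0.45$, while the value of permanent honesty falls from $0.99$ to about $0.344$. The established agent now deviates at some date, although its net fee is still $0.055$ per unit of volume. Hence GNT's non-expansion property does not extend to all positive update rates, even under their parameter restrictions.
\end{remark}

\section{Continued Operation under the Same Identity}\label{sec:same}

GNT also consider an agent that keeps its identity after a deviation and receives bad feedback. With feedback zero, the post-deviation state is $(\delta F,T_M(M))$ in place of $x_R$. The rule for safe increases then holds with $1$ in place of $z$.

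\begin{proposition}[Same identity]\label{prop:same}
Assume \ref{ass:dyn}--\ref{ass:cost} and this post-deviation transition. Let $\Psi_1(\kappa):=(b-\varphi)/\varphi^r$. If $\kappa$ deters, $\kappa'>\kappa$ and $\Psi_1(\kappa')\le\Psi_1(\kappa)$, then $\kappa'$ deters. In particular, all increases preserve deterrence if $a\,(p\,\theta/f-1)\le p-1$.
\end{proposition}

The proof is in Appendix~\ref{app:same}. We do not claim a converse for this mechanism.

\section{Conclusion}\label{sec:conc}

When reputation is maintained by effort, deterrence need not be a threshold property of the stake. Under identity reset, condition \eqref{eq:threshold} guarantees that it is one, whatever the demand function. The condition involves only the fee, the extractable share, the cost of collateral, the elasticity of the effort cost and the discounted persistence of the score. For a patient agent with a power cost and a steep maturity signal, it cannot be weakened. When it fails for such an agent, the usual shape restrictions on demand say nothing about deterrence below $\kappa_p$, beyond closedness in the case of exclusion.

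Some cases remain open. With a positive reset maturity we obtain the feasible sets only approximately. When $L(\kappa)\ge1/(1-\beta)$, deterrence needs a positive re-entry cost, and we prove only that our criterion is sufficient. Finally, if maturity depends on the score, effort has a compounding return and our scaling argument does not apply.

\appendix
\section{Symbols}\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\kappa\in I=[0,\theta)$ & Stake per unit of volume\\
$\varphi,\ b,\ L$ & Net fee $f-a\kappa$, net loot $\theta-\kappa$, and the ratio $b/\varphi$\\
$\delta,\ z$ & Persistence of the score $1-\lambda$, and $1/(1-\beta\delta)$\\
$p,\ r$ & Bound on the cost elasticity, and $p/(p-1)$\\
$d,\ \Psi$ & $b-z\varphi$ and $d/\varphi^r$\\
$\kappa_p,\ \kappa^\dagger$ & Maximizer of $\Psi$, and least stake with $\Psi\le0$\\
$H_\kappa,\ H^w_\kappa$ & Value of permanent honesty, with volume $v$ or $w$\\
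$E_\kappa$ & Net cost of re-entry, $\kappa^R-\beta H_\kappa(x_R)$\\
$\mathcal K$ & Set of deterring stakes\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Sections \ref{sec:model} and \ref{sec:safe}}\label{app:safe}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
The Bellman operator and its honest branch are both $\beta$-contractions, with fixed points $V$ and $H_\kappa$. If $\kappa$ deters, then $V$ is a fixed point of the honest branch. Hence $V=H_\kappa$, and the comparison of the two branches is \eqref{eq:deter}. Conversely, \eqref{eq:deter} says that $H_\kappa$ solves the Bellman equation, with the honest branch attaining the maximum everywhere.

The set $\{M=0\}$ is invariant under honest play, and $v$ and $H_\kappa$ vanish on it. So \eqref{eq:deter} gives $E_\kappa\ge0$. For each $x$, the map $\kappa\mapsto H_\kappa(x)$ is non-increasing and Lipschitz. Thus $\mathcal K$ is an intersection of closed sets.
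\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:safe}]
Fix $x=(F,M)$. The path $(M_t)$ does not depend on effort, and $M_t\ge M$. Since $v$ is concave in $F$ and vanishes at $F=0$,
\begin{equation}\label{eq:coast}
Z(x):=\sum_{t\ge0}\beta^t v(\delta^tF,M_t)\ \ge\ z\,v(x).
\end{equation}
Under a plan $(s_t)$ we have $F_t=\delta^tF+e_t$, where $e_t:=\lambda\sum_{j<t}\delta^{t-1-j}s_j$. Therefore
\[
N_\kappa(x):=H_\kappa(x)-\varphi Z(x)=\sup_{(s_t)}\sum_{t\ge0}\beta^t\Big\{\varphi\big[v(\delta^tF+e_t,M_t)-v(\delta^tF,M_t)\big]-C(s_t)\Big\}.
\]

Let $\varphi',b'$ correspond to $\kappa'$. Put $\nu:=\varphi'/\varphi<1$ and $u:=\nu^{r-1}$, so that $\nu u=u^p=\nu^r$. Replace a plan $(s_t)$ by $(us_t)$. By concavity, each square bracket keeps at least a fraction $u$ of its value. By Assumption~\ref{ass:cost}, each cost is multiplied by at most $u^p$. Hence $N_{\kappa'}\ge\nu^rN_\kappa$.

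The hypothesis on $\Psi$ reads $d(\kappa')\le\nu^rd(\kappa)$. Using also \eqref{eq:coast} and $\varphi'\ge\nu^r\varphi$,
\begin{align*}
b'v-H_{\kappa'}&=d(\kappa')\,v-\varphi'(Z-zv)-N_{\kappa'}\\
&\le\nu^r\big[d(\kappa)\,v-\varphi\,(Z-zv)-N_\kappa\big]=\nu^r\,(b\,v-H_\kappa).
\end{align*}
If $\kappa$ deters, the right side is at most $\nu^rE_\kappa\le E_\kappa\le E_{\kappa'}$, so $\kappa'$ deters. The remaining claims follow from \eqref{eq:dpsi} and the closedness of $\mathcal K$.
\end{proof}

\subsection{Proofs of Section \ref{sec:shape}}\label{app:shape}

We write $H^w_\kappa$ for the honest value when the volume is $w$, and $d^+:=\max\{d,0\}$. Three lemmas precede the main proof.

\begin{lemma}[Superadditivity]\label{lem:super}
If $w_1,w_2\ge0$ are bounded and non-decreasing in $F$, then $H^{w_1+w_2}_\kappa\ge H^{w_1}_\kappa+H^{w_2}_\kappa$.
\end{lemma}

\begin{proof}
Given two plans, use their pointwise maximum. Its score dominates both scores at every date, and $C(\max\{s,s'\})\le C(s)+C(s')$.
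\end{proof}

\begin{lemma}[Separating curve]\label{lem:curve}
Let $S$ be feasible and $\kappa_0\in I\setminus S$. There are $\alpha,B,\mu>0$ such that $h(\kappa):=\alpha\varphi+B\varphi^r$ satisfies
\begin{equation}\label{eq:sep}
h\ge d^++\mu\quad\text{on }S,
\end{equation}
and $h(\kappa_0)<d(\kappa_0)$.
\end{lemma}

\begin{proof}
The set $\bar S:=S\cup\{\theta\}$ is compact, and $\Psi(\kappa_0)>0$ by (b). We first find $\alpha_0\ge0$ and $B_0>0$ such that $h_0:=\alpha_0\varphi+B_0\varphi^r$ equals $d$ at $\kappa_0$ and exceeds $d$ on $\bar S$.

If $\kappa_0\ge\kappa_p$, take $\alpha_0=0$ and $B_0=\Psi(\kappa_0)$. We need $\Psi(\kappa)<\Psi(\kappa_0)$ on $\bar S$. For $\kappa<\kappa_0$ this follows from (c), because $\kappa_0\notin S$. For $\kappa>\kappa_0$ it follows from \eqref{eq:dpsi}.

If $\kappa_0<\kappa_p$, write $d=(1/a-z)\varphi-(f/a-\theta)$, an affine function of $\varphi$. With $\varphi_0:=f-a\kappa_0$, take
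\[
B_0=(p-1)\,(f/a-\theta)\,\varphi_0^{-r}>0,\qquad \alpha_0=p\,\big[L(\kappa_0)-L_p\big]>0 .
\]
Since $f/a-\theta=\varphi_0\,[1/a-L(\kappa_0)]$, substitution shows that $h_0$ and $d$ have the same value and the same derivative at $\varphi_0$. By strict convexity, $h_0>d$ at every other stake.

In both cases $h_0-d^+$ has a positive minimum on $\bar S$. Now lower $B_0$ slightly, and raise $\alpha_0$ by an amount small enough that the value at $\kappa_0$ still decreases.
\end{proof}

\begin{lemma}[Building block]\label{lem:block}
Let $S$ be feasible, and let $h=\alpha\varphi+B\varphi^r$ satisfy \eqref{eq:sep} with $\alpha,B,\mu>0$. Let $J\subset I$ be a compact set, possibly empty, on which $h<d$. Let $v_0$ be admissible or zero, and let $\varepsilon\in(0,1)$. There are an admissible $w\in C^\infty(\mathcal X)$, a state $x^*$ and a number $\eta>0$ such that
\begin{itemize}
\item[(1)] $b\,w\le H^w_\kappa$ on $\mathcal X$, for all $\kappa\in S$;
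\item[(2)] $b\,(v_0+w)(x^*)-H^{v_0+w}_\kappa(x^*)\ge\eta$, for all $\kappa\in J$;
\item[(3)] $w\le\varepsilon$, and $w$ is constant on $[\varepsilon,1]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose, in this order, a large integer $n$, a small scale $\ell$ and a small maturity $m$. Until Step~4, scores and feedback are measured in units of $\ell$, and volumes and payoffs in units of $\gamma p\ell^p$. The law of motion is unchanged, $F$ and $s$ range over $[0,1/\ell]$, and the cost is $s^p/p$.

We write $o(1)$ for a quantity that tends to $0$ as $n\to\infty$. It does so uniformly in $\kappa\in[0,\theta]$, in the state, and in all $\ell$ and $m$ that are small enough given $n$. Recall that $0<f-a\theta\le\varphi\le f$.

\medskip\noindent\emph{Step 1: construction.}
Let $\omega:[0,\infty)\to[0,1]$ be smooth, concave and non-decreasing, with
\[
\min\{x,1\}\le\omega(x)\le\min\{(1+1/n)\,x,\,1\}.
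\]
Such a function is obtained by smoothing the upper bound near its kink. Put
\[
g:=\beta^{-1/p},\qquad \chi:=\frac{\lambda}{g-\delta}<1,\qquad y:=\frac1\chi\Big(\frac{rB}{n}\Big)^{1/r},\qquad k:=(f\chi y)^{r-1},\qquad D:=\alpha(1-\beta)\beta^{-n},
\]
and $y_j:=y\,g^{(p-1)j}$, $k_j:=k\,g^j$. Then $y_jk_j=\beta^{-j}yk$ and $yk=O(1/n)$. We require
\[
1/\ell\ge\max\{\log n,\ k_n,\ 1/(\lambda n)\},
\]
which makes all the states and plans below feasible.

Let $P_0:=0$ and $P_j(F):=y_jk_j\,\omega(F/k_j)$ for $1\le j\le n$. Let $m_j:=T_M^{\,j}(m)$, and set
\[
\Lambda:=\min_{0\le j<n}\frac{m_{j+1}}{m_j},\qquad \hat m:=m\sqrt\Lambda\le m_1 .
\]
By Assumption~\ref{ass:power}, $m_n\to0$ and $\Lambda\to\infty$ as $m\to0$. We require
\begin{equation}\label{eq:small}
2\,(y_nk_n+D)/\sqrt\Lambda\le1/n .
\end{equation}
Define $W:=W_1+W_2+W_3$, where
\[
W_1:=\omega\Big(\frac F{\log n}\Big)\,\omega\Big(\frac M{\hat m}\Big),\qquad
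W_2:=\sum_{j=1}^n\big[P_j(F)-P_{j-1}(F)\big]\,\omega\Big(\frac M{m_j}\Big),\qquad
W_3:=D\,\omega(nF)\,\omega\Big(\frac M{m_n}\Big).
\]

The functions $W_1$ and $W_3$ clearly satisfy the sign conditions of Assumption~\ref{ass:dyn}. For $W_2$, note that $P_j'(F)=y_j\,\omega'(F/k_j)$ is non-decreasing in $j$. Each $P_j-P_{j-1}$ is therefore non-decreasing and vanishes at $0$. This gives every condition except concavity in $F$. Summation by parts gives
\[
W_2=\sum_{j<n}P_j(F)\big[\omega(M/m_j)-\omega(M/m_{j+1})\big]+P_n(F)\,\omega(M/m_n).
\]
The coefficients are non-negative, so $W_2$ is also concave in $F$.

\medskip\noindent\emph{Step 2: $bW\le H^W_\kappa$ for $\kappa\in S$.} We distinguish three ranges of maturity.

\smallskip\noindent$\triangleright$ \emph{Case $M\le m$.} Write $M=\xi m$. All the factors of $W$ that depend on $M$ are at most $2\xi/\sqrt\Lambda$. Hence
\[
W(F,M)\le c_n\,\xi\min\{F,1\}/\sqrt\Lambda,
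\]
with $c_n$ independent of $\ell$ and $m$. By concavity, $T_M(M)\ge\xi m_1\ge\xi\hat m$. Zero effort therefore gives
\[
H^W_\kappa(F,M)\ge\beta\varphi\,W_1\big(\delta F,T_M(M)\big)\ge\beta\varphi\,\delta\,\xi\min\{F,1\}/\log n .
\]
This is at least $bW(F,M)$ once $m$ is small enough.

\smallskip\noindent$\triangleright$ \emph{Case $m_i\le M<m_{i+1}$, with $0\le i\le n-2$.} For $i+2\le j\le n$ we have $\omega(M/m_j)\le2/\Lambda$. By \eqref{eq:small}, at the current state,
\begin{equation}\label{eq:current}
W_2+W_3\le y_{i+1}k_{i+1}+1/n=\beta^{-i}o(1).
\end{equation}
Along the path, $M_t\ge m_{i+t}$. We bound the three honest values separately.

First, $H^{W_1}_\kappa\ge z\varphi W_1$ by \eqref{eq:coast}.

Second, the constant plan $s_t=1/(\lambda n)$ has total cost $o(1)$ and keeps $F_t\ge1/n$ for $t\ge1$. Under it, $W_3=D$ from date $n-i$ onward. Thus
\[
H^{W_3}_\kappa\ge\beta^{-i}\alpha\varphi-o(1).
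\]

Third, let $s_*:=(\varphi\chi y)^{r-1}\le k$, so that $s_*^p=\varphi\chi y\,s_*=rB\varphi^r/n$. Use the plan $s_t=s_*g^{i+t}$ for $t<n-i$, and zero afterwards. For $1\le t\le n-i$, the part of the score due to effort is
\[
e_t=\chi s_*g^{i+t}\big[1-(\delta/g)^t\big]\le k_{i+t}.
\]
Consequently $W_2(F_t,M_t)\ge P_{i+t}(e_t)\ge y_{i+t}e_t$. Since $\beta g^p=1$,
\[
H^{W_2}_\kappa\ge\beta^{-i}s_*^p\Big\{\sum_{t=1}^{n-i}\big[1-(\delta/g)^t\big]-\frac{n-i}p\Big\}
=\beta^{-i}\Big\{B\varphi^r\Big(1-\frac in\Big)-o(1)\Big\}.
\]

For large $n$ we have $\beta^{-i}(1-i/n)\ge1$ on $0\le i\le n-1$. Indeed, this function of $i$ is log-concave and is at least $1$ at both ends. Combining Lemma~\ref{lem:super}, the three bounds, \eqref{eq:current} and $W_1\le1$,
\[
H^W_\kappa-bW\ \ge\ -d^++B\varphi^r+\beta^{-i}\big[\alpha\varphi-o(1)\big]\ \ge\ h-d^+-o(1).
\]
The second inequality holds because the square bracket is positive for large $n$. By \eqref{eq:sep}, the right side is positive for large $n$.

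\smallskip\noindent$\triangleright$ \emph{Case $M\ge m_{n-1}$.} Everywhere, $W\le1+y_nk_n+D=D\,(1+o(1))$. The constant plan gives $W_3=D$ from date $1$ onward, so
\[
\frac{H^W_\kappa-bW}{\varphi}\ge\frac{\beta D}{1-\beta}-\big(L(\kappa)-1\big)^+D\,(1+o(1))-o(1).
\]
By (a) and (b), $\sup_SL=L(\min S)<1/(1-\beta)$. Since $D\to\infty$, the right side is positive for large $n$.

\medskip\noindent\emph{Step 3: the tempting state.}
Let $x^*:=(\log n,\hat m)$, so that $W(x^*)\ge1$. By concavity of the iterates of $T_M$, the path from $x^*$ satisfies $M_t\le\sqrt\Lambda\,m_t$. Thus $\omega(M_t/m_j)\le2/\sqrt\Lambda$ whenever $t<j\le n$. By \eqref{eq:small},
\[
W(F,M_t)\le\Big(1+\frac1n\Big)\frac F{\log n}+
\begin{cases}(1+1/n)\,y_tF+1/n,& t<n,\\[2pt] y_nk_n+D,& t\ge n.\end{cases}
\]

Take any plan and substitute $F_t=\delta^t\log n+\lambda\sum_{j<t}\delta^{t-1-j}s_j$. Note that $\beta^ty_t=y\,g^{-t}$ and $y\log n=o(1)$. The terms of the discounted volume that do not involve effort sum to at most
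\[
\Big(1+\frac1n\Big)\Big[z+y\log n\sum_{t\ge0}(\delta/g)^t\Big]+\frac{1/n+yk}{1-\beta}+\alpha=z+\alpha+o(1).
\]
The coefficient of $s_j$ is at most $(1+1/n)\,\beta^j\pi_j$, where
\[
\pi_j:=\frac{\beta\lambda z}{\log n}+\chi\,y_j\,\mathbf 1\{j<n\}.
\]
Young's inequality, $\pi s-s^p/p\le\pi^r/r$, now gives
\[
H^W_\kappa(x^*)\le(z+\alpha)\varphi+o(1)+\frac{(1+1/n)^r\varphi^r}{r}\sum_{j\ge0}\beta^j\pi_j^r .
\]
Since $(p-1)r=p$, we have $\sum_{j<n}\beta^j(\chi y_j)^r=n(\chi y)^r=rB$. By Minkowski's inequality, $\sum_j\beta^j\pi_j^r\le rB+o(1)$. Therefore
\begin{equation}\label{eq:gap}
bW(x^*)-H^W_\kappa(x^*)\ge d(\kappa)-h(\kappa)-o(1).
\end{equation}

\medskip\noindent\emph{Step 4: choice of parameters.}
Fix $n$ so large that Step~2 applies and that the right side of \eqref{eq:gap} is at least some $\eta_0>0$ on $J$. In the original units, set
\[
w(F,M):=\gamma p\ell^p\,W(F/\ell,M),\qquad x^*=(\ell\log n,\hat m).
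\]
Fix $\ell$ as required in Step~1, and so small that
\[
\gamma p\ell^p\,(1+y_nk_n+D)\le\varepsilon,\qquad \ell\max\{\log n,k_n\}\le\varepsilon .
\]
Then (1) and (3) hold for all small $m$.

Adding $v_0$ does not lower the loot at $x^*$. It raises the honest value there by at most $f\sum_t\beta^tv_0(1,T_M^{\,t}(\hat m))$. This tends to $0$ as $m\to0$, by dominated convergence. So (2) holds for small $m$, with $\eta=\gamma p\ell^p\eta_0/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Necessity in (i).} Properties (a) and (c) are Propositions \ref{prop:criterion} and \ref{prop:safe}. If $\kappa\ge\kappa^\dagger$, then $H_\kappa\ge z\varphi v\ge bv$ by \eqref{eq:coast}, so $\kappa$ deters.

Next, $v(1,1)>0$, and the supremum defining $H_\kappa(1,1)$ is attained, by compactness of the set of plans in the product topology. A plan with some effort has a positive cost, and under the zero plan the volume tends to $0$. Hence $H_\kappa(1,1)<\varphi\,v(1,1)/(1-\beta)$. If $\kappa$ deters, then $b\,v(1,1)\le H_\kappa(1,1)$, so $L(\kappa)<1/(1-\beta)$.

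\emph{Sufficiency in (i).} If $S=I$, apply Lemma~\ref{lem:block} once, with $J=\emptyset$ and $\alpha$ large. Otherwise, by Lemma~\ref{lem:curve}, each point of $I\setminus S$ has a compact neighbourhood in $I$ on which some $h$ satisfying \eqref{eq:sep} lies below $d$. A sequence $J_1,J_2,\dots$ of such neighbourhoods covers $I\setminus S$.

Define $w_i,x_i^*,\eta_i$ recursively by Lemma~\ref{lem:block}, applied with
\[
J=J_i,\qquad v_0=w_1+\dots+w_{i-1},\qquad
\varepsilon=2^{-i}\min\{1,\ (1-\beta)\eta_1,\dots,(1-\beta)\eta_{i-1}\}.
\]
The series $v:=\sum_iw_i$ converges uniformly. On each compact subset of $(0,1]^2$, all but finitely many of its terms are constant. So $v$ is admissible.

Let $\kappa\in S$. Lemma~\ref{lem:super} and property (1) give $H^v_\kappa\ge b\,(w_1+\dots+w_i)$ for every $i$. Hence $H^v_\kappa\ge bv$, and $\kappa$ deters.

Let $\kappa\in J_i$. The tail $\sum_{j>i}w_j$ is at most $(1-\beta)\eta_i/2$, so it raises the honest value by at most $\eta_i/2$. By property (2),
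\begin{equation}\label{eq:fail}
b\,v(x_i^*)-H^v_\kappa(x_i^*)\ge\eta_i/2>0,
\end{equation}
and $\kappa$ does not deter. Thus $\mathcal K=S$.

\emph{Part (ii).} Finitely many $J_i$ cover $J$. Stop the construction once they have been used, keeping at least one term. The resulting $v$ is smooth, satisfies $bv\le H_\kappa$ for $\kappa\in S$, and satisfies \eqref{eq:fail} on each of these $J_i$.

Set $\kappa^R:=\beta H_0(x_R)$, where $H_0$ is the honest value at stake zero. Then $0\le E_\kappa\le\kappa^R$ for all $\kappa$, so $S\subset\mathcal K$. As $M_{\rm reset}\to0$ we have $\kappa^R\to0$, by dominated convergence. Once $\kappa^R<\min_i\eta_i/2$, condition \eqref{eq:deter} fails for every $\kappa\in J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
(i) Sufficiency is Proposition~\ref{prop:safe}. If $\Psi(\kappa')>\Psi(\kappa)$, then $\kappa<\kappa_p$ and $\Psi(\kappa)>0$. The set $S=\{\kappa''\in[\kappa,\theta):\Psi(\kappa'')\le\Psi(\kappa)\}$ is then feasible. It contains $\kappa$ and not $\kappa'$. Apply Proposition~\ref{prop:main}(ii) with $J=\{\kappa'\}$.

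(ii) Let $S_0$ be relatively closed in $[0,\kappa_p)$. Then $S_0\cup[\kappa_p,\theta)$ is closed in $I$. It satisfies (b) because $\kappa_p\le\kappa^\dagger$ and $L\le\theta/f<1/(1-\beta)$. It satisfies (c) because $\Psi$ is strictly increasing on $[0,\kappa_p]$. Apply the two parts of Proposition~\ref{prop:main}.

(iii) As $p\downarrow1$, the left side of \eqref{eq:threshold} tends to $a(\theta/f-z)>0$ and the right side tends to $0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $\beta\delta=1/2$ and $\beta\lambda z=0.9$. At $M=1$, the honest payoff is
\[
2\varphi F+\sum_{t\ge0}\beta^t\big[0.9\,\varphi s_t-s_t^2/20\big].
\]
It is maximized by $s_t=9\varphi\le0.9$, so $H_\kappa(F,1)=2\varphi F+81\varphi^2$.

For general $M$, use $s_t=9\varphi M_{t+1}$. Since $(M_t)$ is non-decreasing,
\[
H_\kappa(F,M)\ge2\varphi FM+81\varphi^2\,(1-\beta)\sum_{t\ge0}\beta^tM_{t+1}^2 .
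\]
The weighted arithmetic--geometric mean inequality gives $T_M(M)\ge M^{1-\rho/2}\ge M^\beta$, so $M_t\ge M^{\beta^t}$. The same inequality then gives
\[
(1-\beta)\sum_{t\ge0}\beta^tM_{t+1}^2\ge M^{2\beta/(1+\beta)}\ge M .
\]
Therefore $bv-H_\kappa\le M\,[(b-2\varphi)F-81\varphi^2]$, with equality at $M=1$. By Proposition~\ref{prop:criterion}, $\kappa$ deters if and only if $b-2\varphi\le81\varphi^2$. This reads $0.8-0.82\kappa\le81\,(0.1-0.09\kappa)^2$, which gives the stated set.
\end{proof}

\subsection{Proofs of Section \ref{sec:same}}\label{app:same}

\begin{proof}[Proof of Proposition \ref{prop:same}]
As in Proposition~\ref{prop:criterion}, $\kappa$ deters if and only if $(b-\varphi)\,v\le\kappa^R+G_\kappa$ on $\mathcal X$, where
\[
G_\kappa(F,M):=\max_{s\in[0,1]}\Big\{\beta\big[H_\kappa(\delta F+\lambda s,T_M(M))-H_\kappa(\delta F,T_M(M))\big]-C(s)\Big\}.
\]

We claim that $h_1:=H_\kappa/\varphi$ and $h_2:=H_{\kappa'}/\varphi'$ are concave in $F$, and that $h_2-h_1$ is non-decreasing in $F$. We argue by value iteration from zero. Suppose the two current iterates, also written $h_1,h_2$, have these properties. Put $\varphi_1=\varphi$ and $\varphi_2=\varphi'$, and suppress the maturity. The next iterates are $v+\Phi_i(\delta F)$, where
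\[
\Phi_i(\xi):=\max_{s\in[0,1]}\big[\beta h_i(\xi+\lambda s)-C(s)/\varphi_i\big].
\]
Each $\Phi_i$ is concave, since the maximand is jointly concave. It remains to prove, for $0\le\xi<\xi+e\le\delta$, that
\begin{equation}\label{eq:exchange}
\Phi_2(\xi+e)+\Phi_1(\xi)\ge\Phi_1(\xi+e)+\Phi_2(\xi).
\end{equation}
Let $s$ attain $\Phi_1(\xi+e)$ and let $s'$ attain $\Phi_2(\xi)$. Put $X:=\xi+e+\lambda s$ and $Y:=\xi+\lambda s'$. In each case we give controls for the two terms on the left of \eqref{eq:exchange}, in that order.
\begin{itemize}
\item[$\triangleright$] If $s'\le s$, use $s'$ and $s$. The total cost is unchanged, and
$h_2(Y+e)-h_2(Y)\ge h_1(Y+e)-h_1(Y)\ge h_1(X)-h_1(X-e)$.
\item[$\triangleright$] If $s'>s$ and $Y\le X$, use $s$ and $s'$. Then $h_2(X)+h_1(Y)\ge h_1(X)+h_2(Y)$. The total cost does not rise, because $\varphi'<\varphi$.
\item[$\triangleright$] If $Y>X$, use $s'-e/\lambda$ and $s+e/\lambda$, which both lie in $[s,s']$. The continuation terms are unchanged. The total cost does not rise, because $C$ is convex and increasing and $\varphi'<\varphi$.
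\end{itemize}
This proves \eqref{eq:exchange}, and the claim follows in the limit.

With $\nu:=\varphi'/\varphi$, the claim shows that each increment of $H_{\kappa'}$ in $F$ is at least $\nu$ times the corresponding increment of $H_\kappa$. Multiply the maximizer in $G_\kappa$ by $u=\nu^{r-1}$. Concavity and Assumption~\ref{ass:cost} give $G_{\kappa'}\ge\nu^rG_\kappa$. If $\kappa$ deters and $\Psi_1(\kappa')\le\Psi_1(\kappa)$, then
\[
(b'-\varphi')\,v\le\nu^r(b-\varphi)\,v\le\nu^r(\kappa^R+G_\kappa)\le\kappa^R+G_{\kappa'} .
\]
So $\kappa'$ deters. The last statement follows from \eqref{eq:dpsi}, with $1$ in place of $z$.
\end{proof}

\end{document}
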